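\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Kc}{K_n^{\mathrm{c}}}
\newcommand{\Knc}{K_n^{\mathrm{nc}}}

\begin{document}

\title{Sharp Scaling Laws of Covert Communication over Block Rayleigh Fading: A Transition at Logarithmic Coherence Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of bits that can be sent covertly in $n$ uses of a block Rayleigh fading channel is known to be $\Theta(\sqrt n)$ when the number of blocks grows. This paper finds the constant, for a total variation constraint, an unrestricted secret key, and a transmitter and adversary who know only the fading statistics. If the receiver knows its fading, the constant is the same for every block length $B(n)$. If it does not and $B(n)\to\infty$, the constant is an explicit function of $\lim B(n)/\log n$, and it equals that of the informed receiver exactly when this limit is infinite. For $B(n)\to\infty$ with $B(n)=o(\sqrt n)$, we also determine the uninformed receiver's loss to within a factor $1+o(1)$. This loss changes form again when $B(n)$ is of order $(\log n)^3(\log\log n)^2$.
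\end{abstract}

\section{Introduction}

In covert communication, Alice sends a message to Bob while an adversary, Willie, tries to decide whether she is transmitting at all. On additive white Gaussian noise (AWGN) channels, the number of bits she can send in $n$ channel uses obeys a square root law \cite{bash}. Its constant is known when covertness is measured by relative entropy \cite{wwz,bloch} or by total variation \cite{wangbloch}. Second-order terms are known for discrete memoryless channels \cite{tb,zzl}.

Ramtin, Goeckel, and Towsley \cite{rgt} considered Rayleigh fading with $M(n)\to\infty$ independent blocks of length $B(n)=n/M(n)$, and showed that the covert throughput is $\Theta(\sqrt n)$. Their bounds do not identify the constant. Their decoder discards deeply faded blocks, and so uses knowledge of the fading at Bob. Exact constants have been found, under relative entropy, at the two extremes of the coherence time. For $B(n)=1$ and no channel knowledge, Tahmasbi, Savard, and Bloch \cite{tsb} gave a variational formula. Qi and Koch \cite{qikoch} recently reduced it to a closed form when Bob's and Willie's channels have the same statistics. For $M(n)=1$, Liu \emph{et al.} \cite{liu} obtained an outage characterization, with Willie's channel bounded and known to him.

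Here we consider the range between these extremes, keeping the model and the detection criterion of \cite{rgt}. Let Bob's average error probability be at most $\epsilon$ and Willie's total error be at least $1-\delta$, where $\epsilon,\delta>0$ and $\epsilon+\delta<1$. Let $\theta$ be the ratio of Bob's average signal-to-noise ratio (SNR) to Willie's, let $\Phi$ be the standard normal distribution function, and put
\begin{equation}\label{eq:sphi}
s=2\Phi^{-1}\Big(\frac12+\frac{\delta}{2(1-\epsilon)}\Big),\qquad \varphi(A)=\frac{\log(1+\theta A)}{A},\quad \varphi(0)=\theta .
\end{equation}
Assuming $M(n)\to\infty$ and an unrestricted secret key, we prove the following, with throughput measured in nats.
\begin{enumerate}
\item If Bob knows his fading, the optimal throughput is $s\sqrt n\,(\theta+o(1))$ for every $B(n)$.
\item If he does not, $B(n)\to\infty$, and $B(n)/\log n\to\beta\in[0,\infty]$, it is $s\sqrt n\,\big(\theta-\varphi(\mcA(\beta))+o(1)\big)$. Here
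\begin{equation}\label{eq:calA}
\mcA(\beta)=\frac{w(1/(2\beta))}{w(1/\beta)-w(1/(2\beta))},
\end{equation}
and $w(y)>1$ solves $w-1-\log w=y$. At the endpoints, $\mcA(0)=1$ and $\varphi(\mcA(\infty))=0$.
\item If he does not, $B(n)\to\infty$, and $B(n)=o(\sqrt n)$, it is $s\sqrt n\,\big(\theta-(1+o(1))\Delta_n\big)$, where
\begin{equation}\label{eq:Delta}
\Delta_n=\min_{0\le A\le \mcA(B(n)/\log n)}\Big\{\varphi(A)+\frac{\theta A^2}{B(n)}\Big\}.
\end{equation}
When $B(n)/\log n\to\infty$, this gives the exact second-order term.
\end{enumerate}
The last two statements are the main contribution. An uninformed Bob loses $\log(1+\theta A)$ nats in each block that carries energy $A$, so Alice would like to use a few strong blocks. Two effects stop her. Concentrating the energy makes it slightly easier to detect, which costs $\theta A^2/B(n)$. Moreover, once $A$ exceeds $\mcA(B(n)/\log n)$, an unusually strong fade lifts one of her blocks above all of Willie's noise blocks. We do not determine the constant for an uninformed Bob with bounded $B(n)$, nor the second-order term when $B(n)$ is of order $\sqrt n$ or larger.

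Several ingredients come from earlier work. The quantity $\theta-\varphi(A)$ is a capacity per unit energy \cite{verdu} under a peak constraint \cite{sh}. Here the peak constraint is not assumed but follows from covertness. The interplay of coherence and peaky signaling at low SNR was studied in \cite{ztm,rmz}, and a related cube-root penalty appears in \cite{ydp}, all without an adversary. Truncated second moments, and tests that pair a sum with a maximum, are standard in sparse mixture detection \cite{ingster,dj}; see \cite{gi,kg} for growing degrees of freedom. The value $\mcA(0)=1$ agrees with the amplitude bound of \cite{tsb}. Extracting low-energy codewords from a total variation constraint follows \cite{tb,wangbloch}. Staying silent with probability close to $\epsilon$ is a standard device under average error, and the resulting failure of the covert strong converse is studied in \cite{blb}.

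Section~II sets up the problem, Section~III proves the bounds, Section~IV evaluates them, and Section~V concludes.

\section{Problem Definition and Framework}

\subsection{System Overview}

Write $M=M(n)$ and $B=B(n)$, with $n=MB$ and $M\to\infty$. A codeword is $x=(x_1,\dots,x_M)$ with $x_k\in\mathbb C^B$, and $A_k=\|x_k\|^2$ is the energy of block $k$. After normalization, Willie and Bob receive
\[
Z_k=h_kx_k+N_k^{(w)},\qquad V_k=\sqrt\theta\,g_kx_k+N_k^{(b)} .
\]
The coefficients $h_k,g_k\sim\mathcal{CN}(0,1)$ and the $\mathcal{CN}(0,\mathbf I_B)$ noise vectors are independent of one another and of the input. In terms of the distances, path-loss exponent, and noise variances of \cite{rgt}, $\theta=\sigma_0^2d_{a,w}^\alpha/(\sigma_b^2d_{a,b}^\alpha)$.

Alice and Willie do not know the fading coefficients. Bob's observation is $O=(V,g)$ in the \emph{coherent} case and $O=V$ in the \emph{noncoherent} case.

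\subsection{Covert Rate Asymptotics and Objectives}

The message $W$ is uniform on a finite set $\mcW$. Alice and Bob share an independent key of arbitrary distribution, hidden from Willie. The codeword $X$ is a function of $W$ and the key, and Bob's estimate $\hat W$ is a function of $O$ and the key.

Let $\P_0$ and $\P_1$ be the laws of $Z$ under $\mathrm H_0$ (input $0$) and $\mathrm H_1$ (input $X$). We require $\P(\hat W\ne W)\le\epsilon$, and $\P_{FA}+\P_{MD}\ge1-\delta$ for the false alarm and missed detection probabilities of every test. The second condition says that the total variation distance satisfies $\TV(\P_1,\P_0)\le\delta$. Let $\Kc$ and $\Knc$ be the suprema of $\log|\mcW|$ in the coherent and noncoherent cases.

Throughout, $\theta,\epsilon,\delta>0$ are fixed with $\epsilon+\delta<1$, logarithms are natural, and $L=\log n$. We put $\Psi(t)=2\Phi(t/2)-1$, so that $(1-\epsilon)\Psi(s)=\delta$. Each proof fixes a small $\eta>0$ and then takes $n$ large. Constants $c>0$ and implied constants may depend on $\eta$, while constants $C$ do not.

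\section{Main Results}

We collect some estimates, prove the lower and upper bounds, and then combine them.

\subsection{Preliminaries}

\emph{Block energies.} If a block has energy $A$, then $R=\|Z_k\|^2$ satisfies
\begin{equation}\label{eq:R}
R\overset{d}{=}\Gamma+(1+A)\xi,
\end{equation}
where $\Gamma\sim\mathrm{Gamma}(B-1,1)$ and $\xi\sim\mathrm{Exp}(1)$ are independent. Hence $R$ is stochastically increasing in $A$, and
\begin{equation}\label{eq:mgf}
\E_A[e^{uR}]=\frac{(1-u)^{-B}}{1-Au/(1-u)},\qquad 0\le u<\frac1{1+A}.
\end{equation}
Let $I(r)=r-B-B\log(r/B)$ and $I_+(r)=I(r)\one\{r\ge B\}$, and let $Q_0=\mathcal{CN}(0,\mathbf I_B)$. For $r\ge B$,
\begin{equation}\label{eq:tail}
\frac{\sqrt B}{er}\,e^{-I(r)}\le Q_0(R>r)\le e^{-I(r)} .
\end{equation}
The upper bound is Chernoff's. The lower bound follows from $Q_0(R>r)\ge e^{-r}r^{B-1}/(B-1)!$ and $B!\le e\sqrt B(B/e)^B$.

\emph{Likelihood ratios.} Let $U$ be uniform on the unit sphere of $\mathbb C^B$. Its first coordinate has $\E|U_1|^{2j}=j!/(B)_j$, where $(B)_j=B(B+1)\cdots(B+j-1)$. Let $\ell^{(a)}$ be the density of $\sqrt a\,U+N_k^{(w)}$ with respect to $Q_0$. Then
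\begin{equation}\label{eq:inner}
\E_0[\ell^{(a)}\ell^{(a')}]=\E\, e^{2\sqrt{aa'}\,\mathrm{Re}\,U_1}=\sum_{j\ge0}\frac{(aa')^j}{j!\,(B)_j}\le e^{aa'/B}.
\end{equation}
Let $Q_A$ be the law of $Z_k$ for the input $\sqrt A\,U$. Its density with respect to $Q_0$ is $\ell_A=\E_\xi\,\ell^{(\xi A)}$. Put $b=b(A)=A/(1+A)$. Given $U$, the density at $z$ is $(1-b)\exp(b|\langle U,z\rangle|^2)$. So $\ell_A$ is the following increasing function of $r=\|z\|^2$:
\begin{equation}\label{eq:ell}
\ell_A(r)=(1-b)\sum_{j\ge0}\frac{(br)^j}{(B)_j}.
\end{equation}
For $y>0$, the logarithm of $\max_j y^j/(B)_j$ is $\sum_{i\ge0}\log_+\frac y{B+i}$. Comparison with $\int_B^\infty\log_+(y/t)\,dt=I_+(y)$ gives
\begin{equation}\label{eq:maxterm}
e^{I_+(y)}\le\max_{j\ge0}\frac{y^j}{(B)_j}\le\max\{1,y/B\}\,e^{I_+(y)} .
\end{equation}

At Bob, let $\imath(x;O)$ be the log-likelihood ratio of input $x$ against input $0$, and suppose $x$ is sent. In the coherent case, conditionally on $g$,
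\begin{equation}\label{eq:icoh}
\imath(x;O)\sim\mathcal N(\theta S_b,2\theta S_b),\qquad S_b=\sum_k|g_k|^2A_k .
\end{equation}
In the noncoherent case, with $\xi_k$ i.i.d.\ $\mathrm{Exp}(1)$,
\begin{equation}\label{eq:inc}
\imath(x;O)\overset d=\sum_k\big(\theta A_k\xi_k-\log(1+\theta A_k)\big).
\end{equation}

\emph{The critical energy.} Define $\tau>\tau'>B$ by $I(\tau)=L$ and $I(\tau')=L/2$, and set
\[
\bar A=\frac{\tau'}{\tau-\tau'}=\mcA(B/L).
\]

\begin{lemma}\label{lem:thr}
\begin{enumerate}
\item[(i)] $\bar A\ge1$, $\bar A=\Theta(1+\sqrt{B/L})$, and $\tau-B=\Theta(\sqrt{BL}+L)$.
\item[(ii)] For $0<\eta\le\frac12$, put $b_\pm=b((1\pm\eta)\bar A)$. Then $b_-\tau\ge B$, and for some $\kappa\in(0,\frac12)$ depending only on $\eta$,
\[
I(b_+\tau)\ge(\tfrac12+\kappa)L,\qquad I_+(b_-r)\le(\tfrac12-\kappa)I_+(r)\quad\text{for }0<r\le\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On $[B,\infty)$, $I$ is increasing and convex with $I(B)=0$. Also $\sqrt I$ is concave there, because $2II''\le(I')^2$ reduces to $t-1-\log t\le(t-1)^2/2$ for $t=r/B\ge1$. Hence
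\[
\sqrt2\le\frac{\tau-B}{\tau'-B}\le2.
\]
Thus $d=\tau-\tau'$ satisfies $d\le\tau'-B$ and $d=\Theta(\tau-B)$. Part (i) follows from $I(B+y)=\Theta(\min\{y^2/B,y\})$ and $\bar A=(\tau'-B)/d+B/d$.

For (ii), write $b(A)\tau=\tau-td$ with $t=(1+\bar A)/(1+A)$. Since $\bar A\ge1$, we have $t\le1-\eta/3$ for $A=(1+\eta)\bar A$, and $1+\eta/2\le t\le2$ for $A=(1-\eta)\bar A$. In particular $b_-\tau\ge\tau-2d\ge B$.

The function $t\mapsto\sqrt{I(\tau-td)/L}$ is concave on $[0,2]$, with values $1$ and $1/\sqrt2$ at $t=0$ and $t=1$. It lies above the line through these two points on $[0,1]$ and below it on $[1,2]$. This proves the first inequality, and the second at $r=\tau$.

Finally, $rI'(r)/I(r)=\big(1-\frac{\log t}{t-1}\big)^{-1}$ decreases in $t=r/B>1$. So $I(b_-r)/I(r)$ increases in $r$ where $b_-r>B$, which gives the second inequality for all $r\le\tau$.
\end{proof}

Write $\Delta=\Delta_n$, let $A_*$ be the minimizer in \eqref{eq:Delta}, and put $\lambda_*=A_*/\sqrt B$. Note that $\theta\lambda_*^2\le\Delta\le\theta$. The function $\varphi(A)=\int_0^\theta(1+tA)^{-1}dt$ is convex and decreasing, and $A\varphi(A)$ is increasing.

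\begin{lemma}\label{lem:pen}
Let $B\to\infty$ and $B=o(\sqrt n)$. The minimizer $\hat A$ of $\varphi(A)+\theta A^2/B$ over $[0,\infty)$ and the minimum value $\hat\Delta$ satisfy
\begin{equation}\label{eq:hat}
\hat A\sim\Big(\frac{B\log B}{6\theta}\Big)^{1/3},\qquad \hat\Delta\sim\Big(\frac{3\theta\log^2B}{4B}\Big)^{1/3}.
\end{equation}
Moreover, for large $n$:
\begin{enumerate}
\item[(i)] $A_*=\min\{\bar A,\hat A\}\ge1$, $\lambda_*\to0$, and $n^{-1/6}\le B^{-1/3}=o(\Delta)$.
\item[(ii)] Along indices with $B>L^7$, $A_*=\hat A$ and $\lambda_*L\to0$.
\item[(iii)] $G=\sqrt n\,A_*\Delta/B$ satisfies $e^{-cG}=o(\Delta)$ for every $c>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective is strictly convex. Its derivative at any fixed $A$ is eventually negative, so $\hat A\to\infty$. The stationarity condition is
\[
\log(1+\theta\hat A)-\frac{\theta\hat A}{1+\theta\hat A}=\frac{2\theta\hat A^3}{B}.
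\]
It gives $\log\hat A\sim\frac13\log B$ and $\hat\Delta\sim3\theta\hat A^2/B$, and hence \eqref{eq:hat}. Part (i) follows, since $\Delta\ge\hat\Delta$.

If $B>L^7$, then $L\hat A/\sqrt B\to0$, whereas $\bar A/\sqrt B\ge c/\sqrt L$. This gives (ii).

For (iii), $\Delta\ge\varphi(A_*)$ gives $G\ge(\sqrt n/B)\log(1+\theta A_*)$. If $B\le L^7$, this is at least $n^{1/2-o(1)}$. Otherwise it is at least $c(\sqrt n/B)\log B$. In both cases $G/\log B\to\infty$, and (i) applies.
\end{proof}

The last lemma turns moment bounds into a bound on Willie's optimal test.

\begin{lemma}\label{lem:tv}
Fix $q\in(2,3]$. For each $n$, let $F_1,\dots,F_M$ be i.i.d.\ with mean $0$ and $F_k\ge-\frac12$. Suppose $\sigma^2=M\E F_1^2\le t^2$ for some $t=t_n\in[s/2,s]$, and $\rho=M\E|F_1|^q\to0$. Then
\[
\tfrac12\E\Big|\prod_k(1+F_k)-1\Big|\le\Psi(t)+\mcO(\rho+1/M).
\]
\end{lemma}

\begin{proof}
The left side is at most $\frac12(e^{\sigma^2}-1)^{1/2}$, which is below $\Psi(s/2)$ for small $\sigma$. So we may assume that $\sigma$ is bounded away from $0$.

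Let $\Lambda=\sum_k\log(1+F_k)$ and $d\P'=e^\Lambda d\P$. The left side equals $\P'(\Lambda>0)-\P(\Lambda>0)$. Uniformly over $f\ge-\frac12$ and $i\in\{0,1\}$,
\begin{align*}
(1+f)^i\log(1+f)&=f+(i-\tfrac12)f^2+\mcO(|f|^q),\\
(1+f)^i\log^2(1+f)&=f^2+\mcO(|f|^q),\\
(1+f)^i|\log(1+f)|^3&=\mcO(|f|^q).
\end{align*}
Under both $\P$ and $\P'$, $\Lambda$ is a sum of i.i.d.\ terms. Its mean is $-\sigma^2/2+\mcO(\rho)$ under $\P$ and $\sigma^2/2+\mcO(\rho)$ under $\P'$. In both cases its variance is $\sigma^2+\mcO(\rho+1/M)$, and the third absolute central moments sum to $\mcO(\rho)$. By the Berry--Esseen theorem, the left side is $\Psi(\sigma)+\mcO(\rho+1/M)$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}[Lower bound]\label{th:ach}
In the model of Section~II:
\begin{enumerate}
\item[(a)] For every $B(n)$, $\Kc\ge s\sqrt n\,(\theta-o(1))$.
\item[(b)] If $B\ge n^{1/3}$, then $\Knc\ge s\sqrt n\,(\theta-o(1))$.
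\item[(c)] If $B\to\infty$ and $B=o(\sqrt n)$, then $\Knc\ge s\sqrt n\,\big(\theta-(1+o(1))\Delta_n\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a small $\eta>0$. Choose a block energy $A$ and a precision $\zeta$ by
\[
(A,\zeta)=(\sqrt B\,M^{-1/8},\,1)\ \text{ in (a) and (b)},\qquad (A,\zeta)=((1-2\eta)A_*,\,\Delta)\ \text{ in (c)}.
\]
Put $\lambda=A/\sqrt B$. Then $\lambda\to0$, $\lambda^2=\mcO(\zeta)$, and $1/M=o(\zeta)$. Set
\begin{equation}\label{eq:p}
p=\frac{s(1-\lambda^2-2\eta\zeta)}{\lambda\sqrt M},\qquad\text{so that}\qquad MpA=s\sqrt n\,(1-\lambda^2-2\eta\zeta).
\end{equation}
The key contains a random codebook. Independently, each block of each codeword is $\sqrt A\,U$ with probability $p$ and $0$ otherwise. When a codeword is sent, Willie's observation has law $\P_{\rm on}=((1-p)Q_0+pQ_A)^{\otimes M}$.

By splitting the sequence of indices $n$, we may treat two cases separately.
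\begin{itemize}
\item \emph{Case I:} parts (a) and (b), and part (c) with $B>L^7$. Here $\lambda\log M\to0$ and $p=o(\zeta)$. This is immediate in (a) and (b). In (c) it follows from Lemma~\ref{lem:pen}, which gives $p/\zeta=\mcO(\lambda^{-3}M^{-1/2})=\mcO(\sqrt{B/M}/\log B)$.
\item \emph{Case II:} part (c) with $B\le L^7$. Here $p=n^{-1/2+o(1)}$ and $Mp=\mcO(\sqrt n)$, while $\lambda$ and $\zeta$ are at least $n^{-o(1)}$.
\end{itemize}

\emph{Step 1: Truncation.} The second moment of $\ell_A$ may be infinite, so we work with $\ell^\circ=\ell_A\one\{R\le r_0\}$. Let $\pi_n=Q_A(R>r_0)=1-\E_0\ell^\circ$. We choose $r_0$ and a fixed $q\in(2,3]$ such that
\begin{equation}\label{eq:trunc}
\E_0[(\ell^\circ)^q]=\mcO(1),\qquad \pi_n=o(\lambda^6),\qquad Mp\,\pi_n=o(\zeta).
\end{equation}

In Case I, take $r_0=B+B/(2A)$ and $q=3$. Using $(B)_j\ge B^j$ in \eqref{eq:ell} gives
\[
\ell_A(r)\le\frac1{1-A(r-B)/B}\le2,\qquad r\le r_0.
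\]
Chernoff's bound with $u=1/(2\sqrt B)$ in \eqref{eq:mgf} gives $\pi_n\le e^{1/4}(1-\lambda)^{-1}e^{-1/(4\lambda)}$. Since $\lambda\log M\to0$, \eqref{eq:trunc} holds.

In Case II, take $r_0=\tau$. Let $A'=(1-\eta)\bar A$ and $b=b(A)$, so that $b_-=b(A')$ and
\[
\frac{1-b}{1-b/b_-}=\frac{A'}{A'-A}\le\frac1\eta .
\]
Write $(br)^j=(b/b_-)^j(b_-r)^j$ in \eqref{eq:ell}. By \eqref{eq:maxterm} and Lemma~\ref{lem:thr}(ii),
\[
\ell_A(r)\le\eta^{-1}\max\{1,r/B\}\,e^{(1/2-\kappa)I_+(r)},\qquad r\le\tau .
\]
We have $r/B\le2+2I_+(r)$, and $Q_0(I_+(R)>y)\le e^{-y}$ by \eqref{eq:tail}. Hence $\E_0[(\ell^\circ)^q]=\mcO(1)$ for any fixed $q\in(2,3]$ with $q(\frac12-\kappa)<1$. Chernoff's bound with $u=1-b_-$ gives
\[
\pi_n\le\frac{A'}{A'-A}\,e^{I(b_-\tau)-I(\tau)}\le\eta^{-1}n^{-1/2-\kappa}.
\]
So \eqref{eq:trunc} holds here too.

\emph{Step 2: The variance after truncation.} Split $\ell_A=\ell'+\ell''$ according to the fading power, with $\ell'=\E_\xi[\ell^{(\xi A)}\one\{\xi\le1/\lambda\}]$. The moments $m_j=\E[\xi^j\one\{\xi\le1/\lambda\}]$ satisfy $m_j\le j!$, and $m_j\le6\lambda^{3-j}$ for $j\ge3$. By \eqref{eq:inner},
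\[
\Var_0(\ell')=\sum_{j\ge1}\frac{A^{2j}m_j^2}{j!\,(B)_j}\le\sum_{j\ge1}\lambda^{2j}m_j\le\lambda^2+2\lambda^4+\frac{6\lambda^6}{1-\lambda}.
\]
The function $\ell''\one\{R\le r_0\}$ has $L^1(Q_0)$ norm at most $e^{-1/\lambda}$, and its $L^q(Q_0)$ norm is bounded by \eqref{eq:trunc}. By H\"older's inequality, its $L^2$ norm is $\mcO(e^{-c/\lambda})$. Now write
\[
\ell^\circ-m_0=(\ell'-m_0)\one\{R\le r_0\}+\ell''\one\{R\le r_0\}-m_0\one\{R>r_0\},
\]
where $m_0=\E_0\ell'$. The last term has $L^2$ norm at most $\sqrt{\pi_n}=o(\lambda^3)$, because $Q_0(R>r_0)\le\pi_n$. Therefore
\begin{equation}\label{eq:var}
\sqrt{\Var_0(\ell^\circ)}\le\lambda\big(1+\lambda^2+o(\lambda^2)\big).
\end{equation}

\emph{Step 3: Willie's optimal test.} Let $F_k=p(\ell^\circ(Z_k)-\E_0\ell^\circ)$. The probability density $1+F_k$ is within $p\pi_n$ of $1-p+p\ell_A$ in total variation. The corresponding products are thus within $Mp\pi_n=o(\zeta)$.

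By \eqref{eq:p} and \eqref{eq:var}, $(M\E_0F_1^2)^{1/2}\le s(1-\eta\zeta)$ for large $n$. In Case I, $|F_1|\le2p$, so $M\E_0|F_1|^3=\mcO(p)=o(\zeta)$. In Case II, $M\E_0|F_1|^q=\mcO(Mp^q)\le n^{1-q/2+o(1)}=o(\zeta)$. Lemma~\ref{lem:tv} gives
\begin{equation}\label{eq:on}
\TV(\P_{\rm on},\P_0)\le\Psi(s(1-\eta\zeta))+o(\zeta)\le\Psi(s)-c\zeta .
\end{equation}

\emph{Step 4: Decoding.} Put $y=\eta\zeta\sqrt n$, $\gamma=\E\,\imath(X;O)-y$, and $|\mcW|=\lceil e^{\gamma-2y}\rceil$. Bob looks for a unique codeword with $\imath(x;O)\ge\gamma$. Let $J(O)=\E_{X'}e^{\imath(X';O)}$, where $X'$ is an independent codeword. Given $O$, each wrong codeword passes with probability at most $e^{-\gamma}J(O)$. The error probability is therefore at most
\begin{equation}\label{eq:err}
\epsilon_n=\P(\imath(X;O)<\gamma)+\P(\log J>y)+e^{-y}.
\end{equation}
We show that $\epsilon_n=o(\zeta)$. This is clear for the last term.

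For the middle term, $J$ is the density of Bob's observation with respect to its law under input $0$. So $\E\log J$ is a relative entropy, and $\E(\log J)_+\le\E\log J+1$. Revealing $g$ can only increase this relative entropy. Convexity, the bound $\E_0[\ell\log\ell]\le\log\E_0[\ell^2]$, and \eqref{eq:inner} then give
\[
\E\log J\le Mp\,\E\frac{(\theta\xi A)^2}{B}=2\theta^2Mp\lambda^2=\mcO\Big(\frac{\lambda\sqrt n}{\sqrt B}\Big).
\]
By Markov's inequality, the middle term is $\mcO\big((\lambda B^{-1/2}+n^{-1/2})/\zeta\big)$. This is $o(1)$ in (a) and (b). In (c) it is $o(\Delta)$, since $\lambda=\mcO(\Delta^{1/2})$, $B^{-1/2}=o(\Delta^{3/2})$, and $n^{-1/2}=o(\Delta^3)$.

For the first term, \eqref{eq:icoh} and \eqref{eq:inc} show that $\E\,\imath(X;O)$ equals $\theta MpA$ in (a), and $(\theta-\varphi(A))MpA$ in (b) and (c). The variance is $\mcO(\sqrt n(1+A))=o(n)$, so Chebyshev's inequality suffices in (a) and (b). In (c), the independent summands of \eqref{eq:inc} are at least $-\theta A$, and their second moments sum to at most $2\theta^2MpA^2=\mcO(\sqrt nA)$. The one-sided Bernstein inequality, the bound $\Delta\ge\theta A_*^2/B$, and Lemma~\ref{lem:pen}(iii) give
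\[
\P(\imath(X;O)<\gamma)\le e^{-c\Delta^2\sqrt n/A}\le e^{-c\theta G}=o(\Delta).
\]

\emph{Step 5: The code.} Using one more independent part of the key, Alice sends $0$ with probability $\epsilon-\epsilon_n$, and her codeword otherwise. Bob errs with probability at most $\epsilon$. By \eqref{eq:on},
\[
\TV(\P_1,\P_0)\le(1-\epsilon+\epsilon_n)(\Psi(s)-c\zeta)\le\delta
\]
for large $n$. By \eqref{eq:p},
\[
\log|\mcW|\ge s\sqrt n\,\big(\theta-\varphi(A)-\theta\lambda^2-C\eta\zeta\big),
\]
where the term $\varphi(A)$ is absent in (a). In (b), $A\ge n^{1/12}$, so $\varphi(A)\to0$. In (c), $\varphi(A)+\theta\lambda^2\le\Delta/(1-2\eta)$, because $A\varphi(A)$ is increasing. Since $\eta$ is arbitrary, all three parts follow.
\end{proof}

\subsection{Converse (Upper Bound)}

\begin{theorem}[Upper bound]\label{th:conv}
In the model of Section~II:
\begin{enumerate}
\item[(a)] For every $B(n)$, $\Knc\le\Kc\le s\sqrt n\,(\theta+o(1))$.
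\item[(b)] If $B\to\infty$ and $B=o(\sqrt n)$, then $\Knc\le s\sqrt n\,\big(\theta-(1-o(1))\Delta_n\big)$.
\end{enumerate}
The tests used do not depend on the code, so Willie need not know $\P_1$.
\end{theorem}

\begin{proof}
Fix a small $\eta>0$ and any admissible code. All estimates below are uniform over codes. For each key, the decoding regions are disjoint. A change of measure to input $0$ therefore gives the standard bound
\begin{equation}\label{eq:meta}
1-\epsilon\le\P(\imath(X;O)>\gamma)+e^\gamma/|\mcW|\qquad\text{for all }\gamma .
\end{equation}

\emph{Part (a).} Put $t=s+\eta$, and let Willie declare $\mathrm H_1$ when $\|Z\|^2>n+t\sqrt n/2$. Given $S_w=\sum_k|h_k|^2A_k$, the variable $2\|Z\|^2$ is noncentral chi-square and is stochastically increasing in $S_w$. By the central limit theorem, the alarm probability tends to $\Phi(-t/2)$ at $S_w=0$ and to $\Phi(t/2)$ at $S_w=t\sqrt n$. Hence
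\[
\delta\ge\P(S_w\ge t\sqrt n)\,(\Psi(t)-o(1)).
\]
Since $S_b$ and $S_w$ have the same law, $\P(S_b\ge t\sqrt n)\le1-\epsilon-c$. Take $\gamma=\theta(s+2\eta)\sqrt n$. By \eqref{eq:icoh}, $\P(\imath(X;O)>\gamma)\le1-\epsilon-c+o(1)$. Now \eqref{eq:meta} gives $\log|\mcW|\le\gamma+\mcO(1)$, which proves (a).

\emph{Part (b).} Put $v=2A_*/B$ and $u=v/(1+v)$, and let $R_k=\|Z_k\|^2$. Define
\[
Y_k=(1-u)^Be^{uR_k},\qquad \varsigma^2=(1-v^2)^{-B}-1,\qquad T=\frac1{\varsigma\sqrt M}\sum_k(Y_k-1).
\]
Since $Bv^2=4\lambda_*^2\to0$ and $\lambda_*^2\le\Delta/\theta$,
\begin{equation}\label{eq:vs}
\varsigma=v\sqrt B\,\big(1+\lambda_*^2+o(\Delta)\big).
\end{equation}
Willie declares $\mathrm H_1$ if
\[
\max_kR_k>\tau\qquad\text{or}\qquad T>s/2 .
\]
Let $P_D(x)$ be the probability of this event under input $x$. By \eqref{eq:R}, it depends only on the energies $A_k$ and is nondecreasing in each.

Set $c_0=\Phi(-s/2-\theta)$ and $H=(\tau-B+1+\sqrt B)/c_0$, and define
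\[
\tilde A=\begin{cases}H,&B>L^7,\\ (1+\eta)\bar A,&B\le L^7.\end{cases}
\]
Call block $k$ \emph{light} if $A_k\le\tilde A$ and \emph{heavy} otherwise. Lemmas~\ref{lem:thr} and~\ref{lem:pen} give
\begin{equation}\label{eq:cap}
1\le A_*\le\tilde A=\mcO(L\sqrt B),\qquad v\tilde A\to0 .
\end{equation}
Indeed, $v\tilde A=\mcO(\lambda_*L)$ if $B>L^7$, and $v\tilde A=\mcO(\bar A^2/B)=\mcO(1/B+1/L)$ otherwise.

\emph{Step 1: The law of $T$.} For a block of energy $A\le\tilde A$, \eqref{eq:mgf} gives
\[
\E_AY_k=\frac1{1-vA},\qquad \E_AY_k^2=\frac{1+\varsigma^2}{1-2vA/(1-v)},\qquad \E_AY_k^6=\mcO(1).
\]
Consequently,
\[
\Var_A(Y_k)=\varsigma^2(1+\mcO(vA))+\mcO(v^2(A+A^2))=\varsigma^2\big(1+\mcO(A\tilde A/B)\big).
\]
Next, $\log Y_k=u(R_k-B)+\mcO(Bu^2)$, and $\|R_k-B\|_6=\mcO(\sqrt B+A)$ by \eqref{eq:R}. Thus $\|\log Y_k\|_6=\mcO(L\varsigma)$. From $|Y_k-1|\le|\log Y_k|\max\{1,Y_k\}$ and the Cauchy--Schwarz inequality, $\|Y_k-1\|_3=\mcO(L\varsigma)$.

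Suppose all blocks of $x$ are light and
\[
m(x):=\E T=\frac1{\varsigma\sqrt M}\sum_k\frac{vA_k}{1-vA_k}\le2s .
\]
Then $\sum_kA_k=\mcO(\sqrt n)$, so $\Var T=1+\mcO(L/\sqrt M)$. The Berry--Esseen theorem for independent summands gives, uniformly in such $x$,
\begin{equation}\label{eq:clt}
\P(T>s/2)=\Phi(m(x)-s/2)+\mcO(L^3/\sqrt M).
\end{equation}
The error is $o(\Delta)$, because $M\ge\sqrt n$ and $n^{-1/6}=o(\Delta)$. Under input $0$, \eqref{eq:tail} bounds the probability of $\max_kR_k>\tau$ by $M/n=1/B=o(\Delta)$. Hence $P_D(0)\le\Phi(-s/2)+o(\Delta)$.

\emph{Step 2: Quiet codewords.} Call $x$ \emph{quiet} if $P_D(x)<\Phi(s/2+\eta\Delta)$. Since $P_D(x)\ge P_D(0)$ for every $x$,
\[
\delta\ge\E P_D(X)-P_D(0)\ge\P(X\text{ is not quiet})\,(\Psi(s)+c\Delta).
\]
With a new constant $c$, it follows that
\begin{equation}\label{eq:quiet}
\P(X\text{ is not quiet})\le1-\epsilon-c\Delta .
\end{equation}

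Let $x$ be quiet. Then $\prod_kQ_{A_k}(R\le\tau)\ge1-P_D(x)\ge c_0$. By \eqref{eq:R}, for each $k$,
\[
c_0\le Q_{A_k}(R\le\tau)\le\frac{\E(\tau-\Gamma)_+}{1+A_k}\le\frac{\tau-B+1+\sqrt B}{1+A_k}.
\]
So $A_k\le H$, and there are no heavy blocks when $B>L^7$.

When $B\le L^7$, the quantities $\tau$, $\tilde A$, and $H$ are $n^{o(1)}$. For a heavy block, \eqref{eq:tail}, \eqref{eq:ell}, \eqref{eq:maxterm}, and Lemma~\ref{lem:thr}(ii) give
\[
Q_{A_k}(R>\tau)\ge Q_{\tilde A}(R>\tau)\ge\ell_{\tilde A}(\tau)\,Q_0(R>\tau)\ge\frac{n^{1/2+\kappa}}{1+\tilde A}\cdot\frac{\sqrt B}{e\tau n}=n^{-1/2+\kappa-o(1)}.
\]
On the other hand, $\sum_kQ_{A_k}(R>\tau)\le\log(1/c_0)$. This bounds the number of heavy blocks, and each has energy at most $H$. Therefore
\begin{equation}\label{eq:heavy}
\sum_{k\ \rm heavy}A_k\le n^{1/2-\kappa+o(1)}=o(\Delta^2\sqrt n).
\end{equation}

Let $x^\circ$ be $x$ with its heavy blocks set to zero. We claim that $m(x^\circ)\le s+2\eta\Delta$. If not, scale $x^\circ$ down until $m$ equals $s+2\eta\Delta$, which is at most $2s$ for small $\eta$. Monotonicity and \eqref{eq:clt} then give $P_D(x)\ge\Phi(s/2+2\eta\Delta)-o(\Delta)$, so $x$ is not quiet. This proves the claim. Together with \eqref{eq:vs} and $1/(1-z)\ge1+z$, it yields
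\begin{equation}\label{eq:light}
\sum_{k\ \rm light}A_k(1+vA_k)\le s\sqrt n\,(1+\lambda_*^2+C\eta\Delta).
\end{equation}

\emph{Step 3: A bound for each light block.} Put $\mu=\varphi(A_*)+\theta vA_*=\Delta+\theta\lambda_*^2\le2\Delta$. We claim that
\begin{equation}\label{eq:tangent}
\varphi(A)+\theta vA\ge(1-\eta)\mu,\qquad 0\le A\le\tilde A .
\end{equation}
The left side is convex in $A$. By the choice of $v$, it has the same derivative at $A_*$ as the objective in \eqref{eq:Delta}. So $A_*$ minimizes it on $[0,\bar A]$, and on all of $[0,\infty)$ when $A_*=\hat A$. By Lemma~\ref{lem:pen}(ii), this settles the case $B>L^7$. For $B\le L^7$, apply the bound on $[0,\bar A]$ at $A/(1+\eta)$, and use $\varphi(A)\ge\varphi(A/(1+\eta))/(1+\eta)$.

By \eqref{eq:tangent} and $v\tilde A\to0$, for large $n$ and all $A\le\tilde A$,
\begin{equation}\label{eq:perblock}
\theta+\eta\theta vA-\varphi(A)\le\theta(1+vA)-(1-\eta)^2\mu\le(1+vA)\big(\theta-(1-3\eta)\mu\big).
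\end{equation}
The last factor is positive, since $\mu\le\theta+o(1)$.

\emph{Step 4: Bob's information.} For a quiet $x$, split \eqref{eq:inc} as $\imath_{\rm light}+\imath_{\rm heavy}$, and let $\nu=\eta v/\theta$. We use $-\log(1-z)\le z+z^2$ for $0\le z\le\frac12$, followed by \eqref{eq:perblock} and \eqref{eq:light}:
\begin{align*}
\frac1\nu\log\E\,e^{\nu\imath_{\rm light}}
&\le\sum_{k\ \rm light}A_k\big(\theta+\eta\theta vA_k-\varphi(A_k)\big)\\
&\le s\sqrt n\,(1+\lambda_*^2+C\eta\Delta)\big(\theta-(1-3\eta)\mu\big)\\
&\le s\sqrt n\,(\theta-\Delta+C'\eta\Delta)=:\gamma_0 .
\end{align*}
The last line uses $\mu=\Delta+\theta\lambda_*^2$, and $C'$ does not depend on $\eta$.

Put $y=\eta\Delta\sqrt n$. By Chernoff's bound and Lemma~\ref{lem:pen}(iii),
\[
\P(\imath_{\rm light}>\gamma_0+y)\le e^{-\nu y}=e^{-2\eta^2G/\theta}=o(\Delta).
\]
Also $\imath_{\rm heavy}\le\theta\sum_{k\ \rm heavy}A_k\xi_k$, so Markov's inequality and \eqref{eq:heavy} give $\P(\imath_{\rm heavy}>y)=o(\Delta)$. Both bounds are uniform over quiet $x$.

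Take $\gamma=\gamma_0+2y$. By \eqref{eq:quiet}, $\P(\imath(X;O)>\gamma)\le1-\epsilon-c\Delta+o(\Delta)$. Then \eqref{eq:meta} gives
\[
\log|\mcW|\le\gamma+\log\frac{2}{c\Delta}\le s\sqrt n\,(\theta-\Delta+C\eta\Delta)
\]
for large $n$. Since $\eta$ is arbitrary, (b) follows.
\end{proof}

\subsection{The Resulting Scaling Laws}

\begin{corollary}[First order]\label{cor:first}
In the model of Section~II, $\Kc/\sqrt n\to s\theta$ for every $B(n)$. If $B\to\infty$ and $B/\log n\to\beta\in[0,\infty]$, then
\[
\lim_{n\to\infty}\frac{\Knc}{\sqrt n}=
\begin{cases}
s\big(\theta-\log(1+\theta)\big),&\beta=0,\\[2pt]
s\Big(\theta-\dfrac{\log(1+\theta\mcA(\beta))}{\mcA(\beta)}\Big),&0<\beta<\infty,\\[6pt]
s\theta,&\beta=\infty .
\end{cases}
\]
\end{corollary}

\begin{proof}
The coherent statement is part (a) of the two theorems. The function $\mcA$ is continuous, and it tends to $1$ at $0$ because $w(y)\sim y$ as $y\to\infty$. For $\beta<\infty$ we therefore have $\Delta_n\to\varphi(\mcA(\beta))$, and Theorems~\ref{th:ach}(c) and~\ref{th:conv}(b) apply.

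For $\beta=\infty$, the upper bound is Theorem~\ref{th:conv}(a). The lower bound is Theorem~\ref{th:ach}(b) along indices with $B\ge n^{1/3}$. Along the others it is Theorem~\ref{th:ach}(c), since $A_*\to\infty$ and $\lambda_*\to0$ give $\Delta_n\to0$.
\end{proof}

Since $s$ is continuous in $\epsilon$, a diagonal argument gives the same limits for vanishing error probability, with $s=2\Phi^{-1}((1+\delta)/2)$.

\begin{corollary}[Second order]\label{cor:second}
In the model of Section~II, let $B/\log n\to\infty$ and $B=o(\sqrt n)$, and put $B_c=(\log n)^3(\log\log n)^2$. Then
\[
s\theta\sqrt n-\Knc\sim s\sqrt n\times
\begin{cases}
\dfrac{\sqrt2-1}{2}\sqrt{\dfrac{\log n}{B}}\,\log\dfrac{B}{\log n},&B/B_c\to0,\\[10pt]
\Big(\dfrac{3\theta\log^2B}{4B}\Big)^{1/3},&B/B_c\to\infty .
\end{cases}
\]
\end{corollary}

\begin{proof}
By the two theorems, the left side is $(1+o(1))s\sqrt n\,\Delta_n$. Since $w(y)=1+\sqrt{2y}+\mcO(y)$ as $y\to0$, we have $\bar A\sim(1+\sqrt2)\sqrt{B/L}$. By \eqref{eq:hat},
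\[
(\bar A/\hat A)^3=\Theta\big(\sqrt B/(L^{3/2}\log B)\big).
\]
If $B/B_c\to\infty$, this ratio diverges, so $\Delta_n=\hat\Delta$ for large $n$.

If $B/B_c\to0$, the ratio vanishes, so $A_*=\bar A$. Moreover $\bar A^3/B=\Theta(\sqrt B/L^{3/2})=o(\log\bar A)$. This is clear for $B\le L^2$, and for larger $B$ it holds because $\log\bar A\ge c\log L$. Hence $\Delta_n\sim(\log\bar A)/\bar A$, which is the stated expression.
\end{proof}

\section{Numerical Evaluation}

Table~\ref{tab} evaluates Corollary~\ref{cor:first}. It lists the critical energy $\mcA(\beta)$ and the limit of $\Knc/\Kc$, which is $1-\varphi(\mcA(\beta))/\theta$ and does not depend on $\epsilon$ or $\delta$. The entries are computed from \eqref{eq:calA}; they are asymptotic values, not simulations.

\begin{table}[h]
\centering
\caption{Fraction of the coherent throughput retained by a noncoherent receiver when $B\to\infty$ and $B/\log n\to\beta$}
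\label{tab}
\begin{tabular}{c|cccccc}
$\beta$ & $0$ & $0.1$ & $1$ & $10$ & $100$ & $\infty$\\ \hline
$\mcA(\beta)$ & $1$ & $1.47$ & $2.99$ & $8.14$ & $24.6$ & $\infty$\\ \hline
$\theta=0.1$ & $0.047$ & $0.067$ & $0.125$ & $0.268$ & $0.496$ & $1$\\
$\theta=1$ & $0.307$ & $0.384$ & $0.537$ & $0.728$ & $0.868$ & $1$\\
$\theta=10$ & $0.760$ & $0.812$ & $0.885$ & $0.946$ & $0.978$ & $1$
\end{tabular}
\end{table}

With equal SNRs, a coherence time that grows more slowly than $\log n$ retains only $1-\log2\approx31\%$ of the coherent throughput. The approach to the coherent value is slow, and about $13\%$ is still lost at $B=100\log n$. The relative loss is larger when Willie has the better channel.

\section{Conclusion}

We sharpened the $\Theta(\sqrt n)$ law of \cite{rgt} to an exact constant, for a coherent receiver at every block length and for a noncoherent receiver when the block length grows. Among growing block lengths, receiver knowledge of the fading is unnecessary to first order exactly when $B(n)/\log n\to\infty$. For growing $B(n)=o(\sqrt n)$, the noncoherent loss is $(1+o(1))s\sqrt n\,\Delta_n$, and isotropic on-off signaling with a single block energy attains it.

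Our results assume an unrestricted key and an adversary who does not know his fading. Removing either assumption, and finding the second-order term for block lengths of order $\sqrt n$ and above, are natural next steps.

\end{document}
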